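# On the Cost of Flattening Bipolar Argumentation Frameworks: Meta-Arguments versus Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfano, Greco, Parisi and Trubitsyna (2020) translate bipolar argumentation frameworks directly into logic programs. They argue that this is more concise than first flattening them into Dung frameworks, because the known flattenings add meta-arguments or derived attacks.

We prove that, in the worst case, every flattening pays one of these two prices almost in full. For all fixed $\varepsilon,\delta>0$ and all large $n$, there is a framework with $n$ arguments, acyclic supports and at most $n^{1+\delta}$ interactions with the following property. Every Dung framework having the same complete (or preferred, stable, or semi-stable) extensions on the original arguments has more than $(1-\varepsilon)n$ meta-arguments or $\Omega(n^2)$ attacks. In contrast, $n$ meta-arguments always permit linear size, and $n^2$ attacks always suffice without meta-arguments.

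We also determine the trade-off. For in-degree at most $d<\sqrt n$ and at most $(1-\varepsilon)n$ meta-arguments, the worst-case number of attacks is $n^{2-\Theta(\log(1/\varepsilon)/\log d)}$, provided that $d^{-c}\le\varepsilon\le1/\log n$ for an absolute constant $c>0$.

**Keywords:** abstract argumentation, necessary and deductive support, flattening, lower bounds

## 1 Introduction

Many formalisms for argumentation are obtained by adding features to the abstract Argumentation Framework (AF) of Dung (1995). One of the most studied additions is a support relation, read either as *necessary* (Nouioua and Risch 2011) or as *deductive* (Villata et al. 2012). A common way of reasoning with such a framework is to *flatten* it, that is, to replace it by an AF having the same extensions on the original arguments.

There are two standard methods. The first propagates attacks along support paths. It adds no argument, but may create quadratically many attacks. The second simulates each support by two attacks through a *meta-argument*. It has linear size and, if supports with a common source share their meta-argument, at most doubles the number of arguments. Sometimes a mixture has the advantages of both.

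**Example 1.** A project has stages $1,\dots,m$, each requiring the previous one. Argument $a_i$ says that stage $i$ will be completed, and $b_i$ is an objection to it. We thus have necessary supports $a_1\Rightarrow\cdots\Rightarrow a_m$ and attacks $b_i\to a_i$. The first method makes $b_i$ attack $a_j$ for all $i\le j$, giving $m(m+1)/2$ attacks. The second replaces each support $a_i\Rightarrow a_{i+1}$ by $a_i\to\bar a_i\to a_{i+1}$, giving $m-1$ meta-arguments.

Now introduce $\bar a_i$ only for every tenth stage, and propagate attacks in between. Nine meta-arguments out of ten disappear, and no argument has more than eleven attackers. □

Alfano et al. (2020) avoid flattening. Extending the correspondence between complete extensions and partial stable models (Wu et al. 2009), they map a framework $\Delta$ to a program $P_\Delta$ with one rule per element. They later extended this mapping to cyclic supports (Alfano et al. 2024). In favour of $P_\Delta$ they observe that flattening produces extra rules for meta-arguments and longer bodies for derived attacks. Their comparison concerns particular flattenings. It leaves open whether a better one could always keep both costs low, as in Example 1.

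Translations among argumentation formalisms are studied systematically by Polberg (2017). Strass (2015) shows that linearly many new atoms erase the differences in two-valued expressiveness between AFs, logic programs and dialectical frameworks. Lehtonen et al. (2023) study the number of arguments in AFs instantiated from assumption-based frameworks. We know of no earlier lower bound relating the meta-arguments and the attacks of arbitrary flattenings of supports.

**Contributions.** Consider frameworks with $n$ arguments and acyclic supports, in which each argument is the target of at most $d<n$ interactions. Let $K=\lceil\log_d n\rceil$ and $0<\varepsilon\le1/2$, and allow $(1-\varepsilon)n$ meta-arguments.

- If $\varepsilon\ge1/d$, then $5(2\varepsilon)^{K-2}n^2$ attacks always suffice, for six semantics at once (Theorem 1).
- If $d\ge(K/\varepsilon)^C$, where $C$ is an absolute constant, then $(\varepsilon/K)^{CK}n^2$ attacks are sometimes necessary (Theorem 2). This holds for each of the complete, preferred, stable and semi-stable semantics. Nothing is assumed about the meaning of the meta-arguments or the time needed to find the flattening.
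- The lower bound carries over to deductive supports, to the four recursive bipolar frameworks of Alfano et al. (2020), and to translations that keep some supports (Corollary 3).

**Techniques.** Suppose that the support graph is layered, with supports only between consecutive layers. Dropping the meta-arguments of every second layer then saves half of them and leaves $O(nd^2)$ attacks. The same can be done with any large independent set. A hard instance must therefore have no large independent set. Yet it must connect most of the pairs relevant to the bound through very few intermediate arguments, since randomly placed meta-arguments take care of the others.

Our construction builds on two earlier ones. Suk and Tomon (2021) obtain Hasse diagrams with polynomially small independence ratio from point–line incidences, and our first graph is a higher-degree variant of theirs. Bernstein et al. (2026) prove lower bounds for Steiner shortcuts by showing that every *compatible* family of *critical* paths has a common vertex. They enforce this with a nonnegative polynomial of degree four. We use these notions and this device in Lemmas 1 and 3. Their graphs are layered, however, so they cannot give our bound. The new work is to obtain all of the following in one sparse graph: nearly quadratically many critical paths, survival of many such paths when almost all vertices are deleted, and an approximate common-vertex property.

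## 2 Preliminaries

All frameworks are finite, logarithms are binary, and $[m]=\{1,\dots,m\}$. For a graph $G$, we write $|G|$ for its number of vertices. Every vertex reaches itself.

### 2.1 Bipolar Argumentation Frameworks

An *AF with Necessities* (AFN) is a triple $\Delta=\langle A,\Omega,\Gamma\rangle$ consisting of arguments, attacks $\Omega\subseteq A\times A$, and an acyclic support relation $\Gamma\subseteq A\times A$. An AF is an AFN without supports. Attacks and supports are called *interactions*. The *in-degree* of $\Delta$ is the largest number of interactions with a common target.

The program $P_\Delta$ has, for every $a\in A$, the rule
$$a\leftarrow\bigwedge_{(b,a)\in\Omega}\neg b\ \wedge\bigwedge_{(c,a)\in\Gamma}c .$$
As $\Gamma$ is acyclic, its partial stable models are the maps $\ell:A\to\{0,\frac12,1\}$ satisfying
$$\ell(a)=\min\big(\{1-\ell(b):(b,a)\in\Omega\}\cup\{\ell(c):(c,a)\in\Gamma\}\big)\quad\text{for all }a\in A,\tag{1}$$
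where $\min\emptyset=1$. We call them *complete labellings*, and we call the sets $\ell^{-1}(1)$ *complete extensions*.

Write $c\prec a$ if there is a nonempty support path from $c$ to $a$. Let $\Omega^*$ consist of the pairs $(b,a)$ such that $b$ attacks some $c\preceq a$. By induction along $\prec$, condition (1) is equivalent to
$$\ell=\ell^*,\qquad\text{where }\ \ell^*(a)=\min\{1-\ell(b):(b,a)\in\Omega^*\}.\tag{2}$$
In particular, the arguments labelled $0$ are those attacked in $\Omega^*$ by the extension. Hence an extension determines its labelling.

A complete extension is:

- *preferred* if it is $\subseteq$-maximal, and *grounded* if it is $\subseteq$-least;
- *stable* if $\ell^{-1}(\frac12)$ is empty, and *semi-stable* if $\ell^{-1}(\frac12)$ is $\subseteq$-minimal;
- *ideal* if it is the largest one contained in all preferred extensions.

An *AF with Deductive supports* (AFD) has the semantics of the AFN obtained by reversing its supports.

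**Remark.** Alfano et al. (2020) also add a *mediated* attack $(a,b)$ whenever $c\prec a$ and $(c,b)\in\Omega$. If these are simply added to $\Omega^*$, the semantics can differ from that of $P_\Delta$. For instance, with attacks $a\leftrightarrow b$ and supports $a\Rightarrow a'$, $b\Rightarrow b'$, the set $\{a',b'\}$ becomes stable although it violates (1). We follow $P_\Delta$. The choice does not affect our lower bound, whose instances have no mediated attacks.

### 2.2 Flattenings

Let $\sigma(\Delta)$ denote the set of extensions of $\Delta$ under a semantics $\sigma$.

**Definition 1.** A *$\sigma$-flattening* of $\Delta$ is an AF $\Lambda$, whose arguments include $A$, such that $\sigma(\Delta)=\{E\cap A:E\in\sigma(\Lambda)\}$. The arguments of $\Lambda$ outside $A$ are its *meta-arguments*.

The program $P_\Lambda$ has one extra rule per meta-argument and one body literal per attack. These are the two costs that we compare. A single extension is trivial to realize, so the lower bounds do not concern the grounded and ideal semantics.

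## 3 Flattening with Fewer Meta-Arguments

We first generalize the mixture of Example 1. The set $W$ below consists of the arguments that receive no meta-argument.

**Definition 2.** Given an AFN $\Delta$ and $W\subseteq A$, the AF $\Lambda_W$ has the arguments in $A$ and, for each $c\in A\setminus W$, a meta-argument $\bar c$ attacked only by $c$. The attackers of $a\in A$ are:

1. each $\bar c$ such that $c\prec a$ and every $x$ with $c\prec x\prec a$ belongs to $W$;
2. each $b$ such that $(b,a)\in\Omega^*$ and every $x\prec a$ with $(b,x)\in\Omega^*$ belongs to $W$.

**Proposition 1.** *For every AFN $\Delta$ and $W\subseteq A$, the AF $\Lambda_W$ is a $\sigma$-flattening of $\Delta$ for all six semantics $\sigma$.*

The standard methods are the extreme cases. The AF $\Lambda_A$ is $\langle A,\Omega^*\rangle$, while $\Lambda_\emptyset$ has $|A|$ meta-arguments and at most $|A|+|\Omega|+|\Gamma|$ attacks.

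**Example 2.** Take $m=4$ in Example 1 and $W=A\setminus\{a_2\}$. The sets of attackers of $a_1,a_2,a_3,a_4$ in $\Lambda_W$ are $\{b_1\}$, $\{b_1,b_2\}$, $\{\bar a_2,b_3\}$ and $\{\bar a_2,b_3,b_4\}$. □

Choosing $W$ at random, in the spirit of the vertex sampling of Ullman and Yannakakis (1991), gives the following bound.

**Theorem 1.** *Let $2\le d<n$, $K=\lceil\log_d n\rceil$ and $1/d\le\varepsilon\le1/2$. Every AFN with $n$ arguments and in-degree at most $d$ has a flattening, valid for all six semantics, with at most $(1-\varepsilon)n$ meta-arguments and at most $5(2\varepsilon)^{K-2}n^2$ attacks.*

## 4 A Lower Bound for Arbitrary Flattenings

From now on, $\sigma$ is the complete, preferred, stable or semi-stable semantics. Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $2\le d<n$, $K=\lceil\log_d n\rceil$, $0<\varepsilon\le1/2$ and $d\ge(K/\varepsilon)^C$. Then there is an AFN with $n$ arguments and in-degree at most $d$ such that every $\sigma$-flattening of it with at most $(1-\varepsilon)n$ meta-arguments has at least $(\varepsilon/K)^{CK}n^2$ attacks.*

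For $d=\lfloor n^\delta\rfloor$ with $0<\delta<1$, the number $K$ is bounded. We obtain a fully quadratic bound.

**Corollary 1.** *Fix $\varepsilon,\delta>0$. For all large $n$ there is an AFN with $n$ arguments and at most $n^{1+\delta}$ interactions whose $\sigma$-flattenings all have more than $(1-\varepsilon)n$ meta-arguments or $\Omega(n^2)$ attacks.*

Let $f_\sigma(n,d,\varepsilon)$ be the least number of attacks that suffices to $\sigma$-flatten every AFN with $n$ arguments and in-degree at most $d$, using at most $(1-\varepsilon)n$ meta-arguments.

**Corollary 2.** *If $n$ is large, $d<\sqrt n$ and $d^{-1/(2C)}\le\varepsilon\le1/\log n$, then*
$$f_\sigma(n,d,\varepsilon)=n^{\,2-\Theta(\log(1/\varepsilon)/\log d)},$$
*with absolute implied constants.*

For example, fix $\delta>0$. When the in-degree is a large enough power of $\log n$, saving only $n/\log n$ of the $n$ meta-arguments can force $n^{2-\delta}$ attacks. When it is $n^\delta$, saving $n^{1-\eta}$ of them can do so, for some $\eta>0$.

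### 4.1 From Flattenings to Covers

Let $G$ be an acyclic directed graph and $I$ a set of its vertices.

**Definition 3.** The AFN $\Delta(G,I)$ has the vertices of $G$ as arguments and the edges of $G$ as supports. For each $u\in I$ it has two further arguments $\mathit{on}_u$ and $\mathit{off}_u$, which attack each other, and $\mathit{on}_u$ also attacks $u$.

**Definition 4.** A *rectangle* is a pair $(L,R)$ of vertex sets such that $L\subseteq I$ and every vertex of $L$ reaches every vertex of $R$. A *cover* of $(G,I)$ is a list of rectangles such that, whenever $s\in I$ reaches $t$, some $L\times R$ contains $(s,t)$. Its *weight* is the sum of the sizes $|R|$.

**Proposition 2.** *Suppose that $\Delta(G,I)$, with any number of isolated arguments added, has a $\sigma$-flattening with $k$ meta-arguments and $m$ attacks. Then $(G,I)$ has a cover with at most $k+|I|$ rectangles and weight at most $m$.*

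Theorem 2 thus reduces to a statement about graphs.

**Theorem 3.** *Let $K\ge2$, $T\ge128K$, $q\ge T^{99}$ and $F\ge T^{198K}$ be integers, and let $N=(4^5T^{31}q)^KF$. There are an acyclic graph $G$ with $N$ vertices and in-degree at most $Kq$, and a set $I$ of at most $2N/T$ vertices, such that every cover of $(G,I)$ with at most $(1-8K/T)N$ rectangles has weight at least $\frac12N(q/T^{16})^K$.*

### 4.2 Hard Support Graphs

Fix parameters as in Theorem 3, and put
$$M=T^{33},\qquad h=q/T^{16}.$$
We build $G$ in three steps.

**A graph without large independent sets.** Let $p=4T^6$ and $\gamma(x)=(1,x,x^2,x^3,x^4)$. The graph $Q$ has vertex set $[T]\times\mathbb Z_p^5$ and edges
$$(x,m)\to\big(x',\,m+c\,\gamma(x')\big)\qquad\text{for }x<x'\text{ and }c\in[T].$$
It is acyclic, it has $4^5T^{31}$ vertices, and its in- and out-degrees are at most $T^2$.

**Lemma 1.** *(a) Every vertex set $S$ of $Q$ spans at least $|S|-2|Q|/T$ edges. (b) Let $s\to t$ and $s'\to t'$ be edges of $Q$ such that $s'$ reaches $t$. Then every path from $s$ to $t'$ has at most two edges.*

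Let $H$ be the graph on $K$-tuples of vertices of $Q$ in which an edge of *type* $j$ changes only coordinate $j$, along an edge of $Q$. The later graphs also have edge types in $[K]$. In any of them, a *critical path* is a path $v_0,\dots,v_K$ whose $j$-th edge has type $j$ for every $j$. A family of critical paths is *compatible* if the start of each member reaches the end of every member.

**Removing short cycles.** We next replace each vertex by $F$ copies and sparsify at random, following Erdős (1959) and Nešetřil and Rödl (1989).

**Lemma 2.** *There is a graph $B$ on $V(H)\times[F]$, whose edges have types in $[K]$ and labels in $[M]$, such that:*

- **(B1)** *every edge projects to an edge of $H$ of the same type;*
- **(B2)** *the underlying undirected graph has no cycle of length at most $6K$;*
- **(B3)** *distinct edges of one type with a common tail or a common head have distinct labels;*
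- **(B4)** *every vertex set $S$ spans at least $2T^{21}(|S|-6|B|/T)$ edges of each type.*

**Lemma 3.** *Let $\mathcal F$ be a nonempty compatible family in $B$. (a) There is exactly one path from the start of any member of $\mathcal F$ to the end of any member. (b) Some vertex lies on all members of $\mathcal F$.*

**Adding registers.** The graph $B$ has far fewer than $|B|^2$ critical paths. We multiply their number by attaching $K$ registers, where an edge of type $j$ rewrites register $j$. The following colouring ties the rewriting to the label of the edge.

**Lemma 4.** *There is a map $\kappa:[q]^2\to[M]$ such that, for all $X,Y\subseteq[q]$:*

- **(C1)** *if $|X|,|Y|\ge q/T$, then $\kappa$ takes every value at least $q^2/(2T^{35})$ times on $X\times Y$;*
- **(C2)** *if $|Y|\ge2$ and $\kappa(x,\cdot)$ is constant on $Y$ for each $x\in X$, then $|X||Y|\le20q/M$. The same holds with $\kappa(\cdot,x)$ in place of $\kappa(x,\cdot)$.*

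**Definition 5.** The graph $G$ has vertex set $V(B)\times[q]^K$. It has an edge of type $j$ from $(b,w)$ to $(b',w')$ iff $w$ and $w'$ agree outside register $j$ and $B$ has a type-$j$ edge $b\to b'$ labelled $\kappa(w_j,w'_j)$. The set $I$ consists of the vertices with $w_1\le\lceil q/T\rceil$.

The graph $G$ is acyclic and has $N$ vertices, and $|I|\le2N/T$. Property (B3) gives:

$(\ast)$ A type-$j$ edge entering a given vertex is determined by the value of register $j$ at its other end. The same holds for edges leaving a given vertex.

In particular, the in-degree is at most $Kq$.

Fix a position $i\in\{0,\dots,K\}$ on a critical path $v_0,\dots,v_K$ of $G$. The *outer value* of register $j$, relative to $i$, is its value at $v_0$ if $j\le i$, and its value at $v_K$ if $j>i$. The next lemma says that a well-spread random critical path survives the deletion of almost all vertices.

**Lemma 5.** *Let $Z\subseteq V(G)$ with $|Z|\le(1-8K/T)N$. There is a probability distribution $\mu$ on the critical paths with $v_0\in I$ and $v_1,\dots,v_K\notin Z$ such that:*

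- **(P1)** *every path has probability at most $1/(Nh^K)$;*
- **(P2)** *for every position $i$, vertex $v$, set $J\subseteq[K]$ and sets $X_j\subseteq[q]$, the probability that $v_i=v$ and that each register $j\in J$ has its outer value in $X_j$ is at most $\frac{T^{16}}N\prod_{j\in J}\frac{|X_j|}h$.*

The last lemma shows that a rectangle either acts through a single vertex or is negligible.

**Lemma 6.** *Let $\mathcal F$ be a compatible family in $G$ with no vertex common to all its members. Then $\mu(\mathcal F)\le1/(2N)$ for every distribution $\mu$ satisfying (P2).*

### 4.3 Other Frameworks

A bipolar framework can also be read as a recursive one by naming its interactions. Alfano et al. (2020) consider four such readings: RAFN and ASAF for necessary supports, and RAFD and AFRAD for deductive supports. Their extensions contain names of interactions. When flattening them, we treat these names as original elements and do not count them as meta-arguments.

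**Corollary 3.** *Under the hypotheses of Theorem 2, let $\Delta$ be the AFN constructed in its proof.*

*(a) The same bound holds for $\Delta$ read as an RAFN or ASAF, and for $\Delta$ with reversed supports read as an AFD, RAFD or AFRAD.*

*(b) Let $\Delta'$ be an AFN, whose arguments include $A$, with $\sigma(\Delta)=\{E\cap A:E\in\sigma(\Delta')\}$. Suppose that the number of new arguments of $\Delta'$ plus the number of its sources of supports is at most $(1-\varepsilon)n$. Then $\Delta'$ has at least $\frac12(\varepsilon/K)^{CK}n^2$ interactions.*

The sources of supports are exactly the atoms that occur positively in the rule bodies of $P_{\Delta'}$. Part (b) therefore says that, among programs of this form, a short one needs about $n$ atoms that are new or used positively, an atom of both kinds counting twice.

## 5 Discussion and Future Work

The program $P_\Delta$ of an AFN has $n$ rules and one body literal per interaction. Flattening achieves linear size with $2n$ rules. We have shown that this factor 2 cannot be replaced by any smaller constant without incurring quadratic size, even on frameworks with $n^{1+\delta}$ interactions. The advantage in conciseness claimed by Alfano et al. (2020) therefore holds, in the worst case, against every possible flattening.

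Theorem 3 can also be read in terms of OR-circuits (Jukna and Sergeev 2013). It gives $N$ disjunctions that are all computed by a circuit with $N$ gates of small fan-in. If only $(1-8K/T)N$ arbitrary disjunctions are precomputed, expressing the $N$ outputs as disjunctions of these takes at least $\frac12N(q/T^{16})^K$ wires. For fixed $K$, $T$ and $F$, this is $\Omega(N^2)$. This resembles matrix rigidity (Valiant 1977), but over the Boolean semiring, and we claim nothing over fields.

The results are asymptotic. Our proof gives $C=3310$, and we have not tried to optimize it. The constant in the exponent of Corollary 2 remains to be determined. Theorem 2 also requires at least polylogarithmic in-degree, and we do not know whether bounded in-degree allows a near-linear flattening with $(1-\varepsilon)n$ meta-arguments. Finally, our argument does not cover target frameworks with collective attacks.

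## Appendix A: Proofs

We use Chernoff's bound in the following form: a binomial variable with mean at least $m$ is smaller than $m/2$ with probability at most $e^{-m/8}$. Theorem 2 and its corollaries are proved last, after the results on which they depend.

**Proof of Proposition 1.** A complete labelling of $\Lambda_W$ has $\ell(\bar c)=1-\ell(c)$. After this substitution, the equation for $a\in A$ becomes
$$\ell(a)=\min\big(\{\ell(c):\bar c\text{ attacks }a\}\cup\{1-\ell(b):b\in A\text{ attacks }a\}\big),\tag{3}$$
where the attacks are those of $\Lambda_W$. We claim that every map $\ell:A\to\{0,\frac12,1\}$ satisfies
$$\ell^*(a)=\min\big(\{\ell^*(c):\bar c\text{ attacks }a\}\cup\{1-\ell(b):b\in A\text{ attacks }a\}\big).\tag{4}$$
Each term on the right is at least $\ell^*(a)$. Conversely, let $(b,a)\in\Omega^*$. If $b$ does not attack $a$ in $\Lambda_W$, there is $x\prec a$ with $x\notin W$ and $(b,x)\in\Omega^*$. For a $\prec$-maximal such $x$, the argument $\bar x$ attacks $a$, and $\ell^*(x)\le1-\ell(b)$. This proves (4).

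By (4) and induction along $\prec$, the equations (3) hold iff $\ell=\ell^*$. Hence restriction to $A$ is a bijection between the complete labellings of $\Lambda_W$ and those of $\Delta$. The argument $\bar c$ is accepted iff the restricted extension attacks $c$ in $\Omega^*$, and it is labelled $\frac12$ iff $c$ is. So the bijection preserves and reflects inclusion between extensions, inclusion between the sets $\ell^{-1}(\frac12)$, and emptiness of these sets. All six semantics are defined in these terms. □

**Proof of Theorem 1.** Choose $W$ uniformly among the sets of size $\lceil\varepsilon n\rceil\le2\varepsilon n$. It contains $r$ given arguments with probability at most $(2\varepsilon)^r$.

There are at most $2n^2$ potential attacks on original arguments. Fix a witnessing path for each. For $(\bar c,a)$, take a support path from $c$ to $a$. For $(b,a)\in\Omega^*$, take an attack from $b$ followed by a possibly empty support path to $a$. Distinct potential attacks have distinct witnesses. An attack occurs in $\Lambda_W$ only if all inner vertices of its witness lie in $W$, and these vertices are distinct.

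At most $nd^{r+1}$ witnesses have $r$ inner vertices. Since $2\varepsilon d\ge2$ and $d^{K-1}<n$, those with $r\le K-2$ contribute in expectation at most
$$\sum_{r=0}^{K-2}nd(2\varepsilon d)^r\le2nd(2\varepsilon d)^{K-2}\le2(2\varepsilon)^{K-2}n^2 .$$
The others contribute at most $2n^2(2\varepsilon)^{K-1}\le2(2\varepsilon)^{K-2}n^2$. Finally, there are at most $n\le nd(2\varepsilon d)^{K-2}\le(2\varepsilon)^{K-2}n^2$ attacks $(c,\bar c)$. Some $W$ does at least as well as the expectation, and Proposition 1 applies. □

**Proof of Proposition 2.** Let $E_0$ consist of all original arguments except the arguments $\mathit{on}_u$. For $u\in I$, obtain $E_u$ from $E_0$ by replacing $\mathit{off}_u$ with $\mathit{on}_u$ and removing all vertices reachable from $u$. These sets are stable extensions, hence $\sigma$-extensions. The flattening $\Lambda$ therefore has complete labellings $\ell_0$ and $\ell_u$ whose accepted original arguments form $E_0$ and $E_u$.

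For each of the $k+|I|$ arguments $z$ of $\Lambda$ outside $E_0$, put
$$L_z=\{u\in I:\ell_u(z)>0\},\qquad R_z=\{t\in V(G):z\text{ attacks }t\text{ in }\Lambda\}.$$
If $u\in L_z$ and $t\in R_z$, then $\ell_u(t)<1$, so $u$ reaches $t$. Thus $(L_z,R_z)$ is a rectangle.

Conversely, let $u\in I$ reach $t$. Then $\ell_u(t)<1$, so $t$ has an attacker $z$ with $\ell_u(z)>0$. Since $\ell_0(t)=1$, we have $\ell_0(z)=0$, and hence $z\notin E_0$. So the rectangles form a cover, and its weight is at most $m$. □

**Proof of Lemma 1.** (a) Call $(x,m)\in S$ *first* if $S$ contains no $(x',m)$ with $x'<x$. At most $p^5=|Q|/T$ vertices are first. Call it *last* if $S$ contains none of the $T$ distinct vertices $(x,m+c\gamma(x))$, $c\in[T]$. These $T$-element sets are disjoint for distinct last vertices, since otherwise one of the two vertices would lie in the set of the other. So at most $|Q|/T$ vertices are last.

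Every other $(x,m)\in S$ yields an edge $(x',m)\to(x,m+c\gamma(x))$ inside $S$. This edge determines $(x,m)$, and (a) follows.

(b) Take a path from $s$ to $t'$ and a path from $s'$ to $t$. Let their edges $e$ have increments $c_e\gamma(x_e)$, and let the two given edges have increments $c\gamma(x)$ and $c'\gamma(x')$. Telescoping gives
$$\sum_e c_e\gamma(x_e)\equiv c\gamma(x)+c'\gamma(x')\pmod p .$$
Each path has fewer than $T$ edges, so all entries on both sides lie in $[0,2T^6]$. The equality therefore holds over the integers. Taking the inner product with the coefficient vector of the polynomial $(X-x)^2(X-x')^2$ yields
$$\sum_e c_e(x_e-x)^2(x_e-x')^2=0.$$
Hence every $x_e$ is $x$ or $x'$. Since $x_e$ strictly increases along a path, each path has at most two edges. □

**Proof of Lemma 2.** Let $D=T^{24}$. For each edge of $H$, include each of its $F^2$ copies independently with probability $D/F$. Give each included edge an independent uniform label in $[M]$.

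Let $|S|\ge6|B|/T$, and call a vertex of $H$ *heavy* if $S$ contains at least $2F/T$ of its copies. There are at least $4|H|/T$ heavy vertices. Applying Lemma 1(a) with all coordinates but the $j$-th fixed, and summing, shows that they span at least $2|H|/T$ edges of type $j$. The expected number of type-$j$ edges in $S$ is thus at least
$$\frac{2|H|}T\Big(\frac{2F}T\Big)^2\frac DF=8T^{21}|B|.$$
By Chernoff's bound, all such sets $S$ span at least $4T^{21}|B|$ edges of every type, except with probability at most $K2^{|B|}e^{-T^{21}|B|}<1/2$.

The expected number of pairs of edges violating (B3) is at most $|B|K(T^2D)^2/M=KT^{19}|B|$. An undirected cycle of length $g$ projects to one of at most $|H|(2KT^2)^g$ closed walks. Each walk has at most $F^g$ lifts to a cycle, each present with probability $(D/F)^g$. So the expected number of cycles violating (B2) is at most
$$|H|\sum_{g\le6K}(2KT^2D)^g\le2T^{162K}|H|\le|B|.$$
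By Markov's inequality, with probability at least $1/2$ there are at most $T^{20}|B|$ violations in total.

Fix an outcome with both properties, and delete one edge from each violation. Now (B1)–(B3) hold. Every set $S$ as above retains at least $2T^{21}|B|$ edges of each type. For smaller sets, (B4) is vacuous. □

**Proof of Lemma 3.** (a) Such a path exists by compatibility. Project it to $H$. Its type-$j$ edges form a path of $Q$ in coordinate $j$, to which Lemma 1(b) applies by compatibility. So the path has at most $2K$ edges. Two distinct such paths would contain an undirected cycle of length at most $4K$, contrary to (B2).

(b) Let $\pi,\pi'\in\mathcal F$. Together with the two paths from the start of one to the end of the other, they form a connected graph with at most $6K$ edges. By (B2) it is a tree. If $\pi$ and $\pi'$ were disjoint, some edge of this tree would separate them. The two connecting paths would traverse that edge in opposite directions, which is impossible. So any two members of $\mathcal F$ meet.

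Fix $\pi_0\in\mathcal F$. For all $\pi,\pi'\in\mathcal F$, the union $\pi_0\cup\pi\cup\pi'$ is again a tree. Three pairwise intersecting paths in a tree have a common vertex. Hence the sets $\pi\cap\pi_0$ are pairwise intersecting intervals of $\pi_0$, and so they share a vertex. □

**Proof of Lemma 4.** Choose $\kappa$ uniformly at random. By Chernoff's bound, (C1) fails with probability at most $M4^qe^{-q^2/(8T^{35})}<1/2$.

For (C2), fix sizes $a=|X|\ge1$ and $b=|Y|\ge2$ with $ab>20q/M$. In either orientation, the expected number of violating pairs with these sizes is
$$\binom qa\binom qbM^{-a(b-1)}.$$
Let $u=\max(a,b)$ and $w=\min(a,b)$. Both binomial coefficients are at most $(eq/u)^u\le(eMw/20)^u$.

- If $w\ge3$, use $a(b-1)\ge u(w-1)$. The expectation is at most $(e^2w^2M^{3-w}/400)^u\le2^{-u}$.
- If $w\le2$, use $\binom qw\le q^2$ and $a(b-1)\ge u-1$. The expectation is at most $q^2M(2e/20)^u\le q^32^{-u}$.

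Since $q\ge M^3$, we have $u\ge\sqrt{q/M}\ge q^{1/3}$. Summing over sizes and orientations, (C2) fails with probability at most $2q^52^{-q^{1/3}}$. This is less than $1/2$ because $q\ge256^{99}$. □

**Proof of Lemma 5.** We proceed in three steps.

*Step 1: large sets span many edges.* Let $\rho=q/T^{14}$. We claim that every $S\subseteq V(G)$ spans at least $\rho(|S|-7N/T)$ edges of each type, and that the same bound holds for the number of type-1 edges from $I$ to $S$.

Fix $j$ and the values of all registers other than $j$. Let $S'$ be the part of $S$ in this slice, which has $q|B|$ vertices. At least $|S'|/q-|B|/T$ vertices of $B$ have $q/T$ or more elements of $S'$ above them. By (B4), they span at least $2T^{21}(|S'|/q-7|B|/T)$ edges of type $j$. By (C1), each such edge lifts to at least $q^2/(2T^{35})$ edges inside $S'$. If $j=1$, it also lifts to at least that many edges from $I$ to $S'$. The slice thus contributes at least $\rho(|S'|-7q|B|/T)$. Summing over the slices proves the claim.

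*Step 2: many edge-disjoint paths.* Call a critical path *good* if $v_0\in I$ and $v_1,\dots,v_K\notin Z$. Let $\mathcal P$ be a maximal family of edge-disjoint good paths. Call an edge *free* if $\mathcal P$ does not use it. Exactly $|\mathcal P|$ edges of each type are not free.

Put $S_0=V(G)\setminus Z$. Let $S_1$ consist of the vertices of $S_0$ entered by a free type-1 edge from $I$. For $j\ge2$, let $S_j$ consist of the vertices of $S_{j-1}$ entered by a free type-$j$ edge from $S_{j-1}$. A vertex of $S_K$ would end a good path of free edges, so $S_K=\emptyset$.

No type-1 edge from $I$ to $S_0\setminus S_1$ is free. For $j\ge2$, no type-$j$ edge inside $S_{j-1}\setminus S_j$ is free. Step 1 therefore gives
$$|\mathcal P|\ge\rho\big(|S_{j-1}\setminus S_j|-7N/T\big)\qquad\text{for all }j\in[K].$$
Averaging over $j$ and using $|S_0|\ge8KN/T$, we get $|\mathcal P|\ge\rho N/T=ThN$.

Let $c_i(v)$ count the paths of $\mathcal P$ that have $v$ at position $i$. As long as some count satisfies $0<c_i(v)<h$, delete the paths that it counts. Each pair $(i,v)$ is treated at most once, so at most $(K+1)hN$ paths are deleted. Afterwards $|\mathcal P|\ge hN$, and every nonzero count is at least $h$. By $(\ast)$ and edge-disjointness, every count is at most $q$.

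*Step 3: the distribution.* Fix a position $i$. Choose $v_i=v$ with probability $c_i(v)/|\mathcal P|$. Then extend the path forwards and backwards, each time choosing uniformly among the edges of the required type used by $\mathcal P$. At a vertex $v_l$ there are exactly $c_l(v_l)\ge h$ choices. Each critical path made of edges used by $\mathcal P$ is obtained with probability
$$\frac1{|\mathcal P|\prod_{l=1}^{K-1}c_l(v_l)}.$$
This does not depend on $i$, so all positions generate the same distribution $\mu$. It is supported on good paths, and the formula gives (P1).

For (P2), generate the path from position $i$. The probability that $v_i=v$ is at most $q/(hN)=T^{16}/N$. Register $j$ can change only on the $j$-th edge, so its outer value is its value at the newly chosen end of that edge. By $(\ast)$, at most $|X_j|$ of the at least $h$ choices put this value in $X_j$, whatever was chosen earlier. Multiplying gives (P2). □

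**Proof of Lemma 6.** We may assume that $\mathcal F$ is nonempty. Its projection to $B$ is compatible, so by Lemma 3(b) all projected paths contain a vertex $z$. Each $\pi\in\mathcal F$ has exactly one vertex $(z,y)$ above $z$, which we call its *hub*. Let $Y_j$ be the set of values of register $j$ at the hubs of all members of $\mathcal F$, and let $J=\{j:|Y_j|\ge2\}$. Since $\mathcal F$ has no common vertex, $J\neq\emptyset$.

Fix a position $i$. Let $\mathcal F_i$ consist of the members whose hub is at position $i$, and let $X_j$ be the set of their outer values of register $j$. We claim that
$$|X_j||Y_j|\le20q/M\qquad\text{for all }j\in J.\tag{5}$$

Let $\pi\in\mathcal F_i$ run from $s$ to $t$ with hub $(z,y)$, and let $\lambda$ be the label of its $j$-th projected edge. Let $\pi'\in\mathcal F$ run from $s'$ to $t'$ with hub $(z,y')$ at position $i'$. Subscripts on these vertices denote register values.

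There is a path from $s$ to $t'$ in $G$. By Lemma 3(a), its projection follows that of $\pi$ up to $z$ and that of $\pi'$ afterwards. Its edge types are therefore $1,\dots,i,\,i'+1,\dots,K$. Symmetrically, there is a path from $s'$ to $t$ with types $1,\dots,i',\,i+1,\dots,K$.

Suppose first that $j\le i$. The outer value of $\pi$ is $s_j$, and $\kappa(s_j,y_j)=\lambda$.

- If $j\le i'$, the path from $s$ to $t'$ has exactly one edge of type $j$, and its label is $\lambda$. Since $y'_j=t'_j$, we get $\kappa(s_j,y'_j)=\lambda$.
- If $j>i'$, the path from $s'$ to $t$ has no edge of type $j$. Hence $y'_j=s'_j=t_j=y_j$, and again $\kappa(s_j,y'_j)=\lambda$.

Thus $\kappa(s_j,\cdot)$ is constant on $Y_j$.

Suppose next that $j>i$. The outer value of $\pi$ is $t_j$, and $\kappa(y_j,t_j)=\lambda$.

- If $j>i'$, the path from $s'$ to $t$ has exactly one edge of type $j$, and its label is $\lambda$. Since $y'_j=s'_j$, we get $\kappa(y'_j,t_j)=\lambda$.
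- If $j\le i'$, the path from $s$ to $t'$ has no edge of type $j$. Hence $y'_j=t'_j=s_j=y_j$, and again $\kappa(y'_j,t_j)=\lambda$.

Thus $\kappa(\cdot,t_j)$ is constant on $Y_j$. In both cases, (5) follows from (C2).

There are at most $\prod_{j\in J}|Y_j|$ different hubs. Summing (P2) over them and using (5), we obtain
$$\mu(\mathcal F_i)\le\frac{T^{16}}N\prod_{j\in J}\frac{|X_j||Y_j|}h\le\frac{T^{16}}N\Big(\frac{20}{T^{17}}\Big)^{|J|}\le\frac{20}{TN}.$$
Hence $\mu(\mathcal F)\le20(K+1)/(TN)\le1/(2N)$. □

**Proof of Theorem 3.** Take $G$ and $I$ from Definition 5, and consider a cover with at most $(1-8K/T)N$ rectangles. For each rectangle $(L,R)$, the critical paths from $L$ to $R$ form a compatible family. If this family is nonempty and has a common vertex, choose one such vertex as the *centre* of the rectangle. Let $Z$ be the set of centres, and let $\mu$ be given by Lemma 5.

Every path in the support of $\mu$ starts in $I$, so it belongs to the family of some rectangle. By Lemma 6, the families of rectangles without a centre have total probability at most $1/2$. By (P1), at least $\frac12Nh^K$ paths in the support therefore belong to rectangles with a centre.

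Such a path contains the centre of its rectangle, and only its first vertex can lie in $Z$. So it starts at the centre. Moreover, a critical path of $G$ is determined by its endpoints: Lemma 3(a) determines its projection, and register $j$ can change only on its $j$-th edge. A rectangle $(L,R)$ with a centre thus accounts for at most $|R|$ of these paths. The weight of the cover is at least $\frac12Nh^K$. □

**Proof of Theorem 2.** Let $C=3310$ and $T=\lceil64K/\varepsilon\rceil$. Since $K\ge2$ and $\varepsilon\le1/2$, we have $128K\le T\le(K/\varepsilon)^5$, and so $d\ge T^{662}$. From $d^{K-1}<n\le d^K$ we get
$$T^{331}\le\sqrt d\le n^{1/K}\le d.$$
Put $q=\lfloor n^{1/K}/T^{232}\rfloor$. Then $q\ge T^{99}$ and $Kq+1\le d$. As $4^5T^{31}\le T^{33}$, we also have
$$(4^5T^{31}q)^K\,T^{198K}\le n/T.$$
Let $F$ be the largest integer for which $N=(4^5T^{31}q)^KF\le(1-4/T)n$. The last display shows that $F\ge T^{198K}$ and $N\ge(1-5/T)n$.

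Take $G$ and $I$ from Theorem 3. The AFN $\Delta(G,I)$ has in-degree at most $d$ and at most $(1+4/T)N\le n$ arguments. Add isolated arguments to obtain an AFN $\Delta$ with exactly $n$ arguments.

Consider a $\sigma$-flattening of $\Delta$ with $k\le(1-\varepsilon)n$ meta-arguments. Then
$$k+3|I|\le\Big(1-\frac{64K}T+\frac6T\Big)n\le\Big(1-\frac{8K}T\Big)N.\tag{6}$$
By Proposition 2 and Theorem 3, its number of attacks is at least
$$\frac N2\Big(\frac q{T^{16}}\Big)^K\ge\frac n4\cdot\frac n{(2T^{248})^K}\ge\frac{n^2}{T^{249K}}\ge(\varepsilon/K)^{CK}n^2.\qquad\square$$

**Proof of Corollary 2.** The hypotheses give $3\le K\le\log n\le1/\varepsilon$ and, for large $n$, $\varepsilon\le1/100$. Hence $(K/\varepsilon)^C\le\varepsilon^{-2C}\le d$, and Theorems 1 and 2 both apply. They yield
$$\varepsilon^{2CK}n^2\le f_\sigma(n,d,\varepsilon)\le(10\varepsilon)^{K-2}n^2\le\varepsilon^{K/6}n^2.$$
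The claim follows because $\log n/\log d\le K\le2\log n/\log d$. □

**Proof of Corollary 3.** (a) The AFD case is immediate from its definition. In the recursive readings, no interaction is the target of another. The programs of Alfano et al. (2020) then make every support name true. They make every attack name true (RAFN, RAFD) or equal in value to its source (ASAF, AFRAD). The remaining rules reduce to (1).

So $E_0$ and the sets $E_u$, together with the names that they make true, are stable extensions. Exactly $3|I|$ original elements lie outside the enlarged $E_0$: each $\mathit{on}_u$ and, in the ASAF and AFRAD readings, the two attacks leaving it. (In the other two readings only the $|I|$ arguments $\mathit{on}_u$ do.) The proof of Proposition 2 now gives a cover with at most $k+3|I|$ rectangles, and (6) applies.

(b) Apply Definition 2 to $\Delta'$, with $W$ the set of arguments that are not sources of supports. By Proposition 1, the result is a $\sigma$-flattening of $\Delta$ with at most $(1-\varepsilon)n$ meta-arguments. Every inner vertex of a witnessing path, as in the proof of Theorem 1, is the source of a support. Hence each attack on an argument of $\Delta'$ is witnessed by a single interaction of $\Delta'$. There is also at most one attack $(c,\bar c)$ per support. The flattening thus has at most twice as many attacks as $\Delta'$ has interactions, and Theorem 2 gives the claim. □
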